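\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\ZZ}{\mathsf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Reg}{Reg}

\title{Logarithmic Regret for Safe Learning Control\\ with a Binding Joint Chance Constraint}
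\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear quadratic control of an unknown system with Gaussian noise, under a joint chance constraint that must hold at every time of a single trajectory. The best known regret bounds under chance constraints have order $\sqrt T$, which is also the optimal order without constraints. We prove that the optimal order drops to $\log T$ when the constraint is binding and no input direction is hidden from it. For single-input systems the second condition is automatic. The result holds in every dimension and for every Borel safe set, and the regret is measured against all causal policies that know the system and satisfy the constraint. We assume an invertible state matrix and a known strictly safe baseline. After its initial phase, the learning algorithm needs no exploration noise except on rare events, because the constraint makes the optimal policy excite the system. Conversely, if the constraint is strictly slack or some input direction is hidden, then regret of order $\sqrt T$ is unavoidable.
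\end{abstract}

\section{Introduction}\label{sec:intro}

A controller that learns usually tries inputs that it does not believe to be the best, and these inputs may drive the state out of its safe region. \citet{Okawa20} quantified safety during learning by a joint chance constraint imposed at every time, and gave a rule for adjusting a Gaussian exploration policy to that constraint. Their theorem concerns safety only. It leaves open how fast the optimal controller can be learned under such a constraint, and how much exploration this takes.

The standard setting for this question is linear quadratic (LQ) control with unknown system matrices. Without constraints, the optimal regret over $T$ steps has order $\sqrt T$ \citep{Abbasi11,Simchowitz20}. With constraints of various kinds, the known bounds have improved from $\tilde O(T^{2/3})$ \citep{Li21} to $\tilde O(\sqrt T)$ \citep{Schiffer25,Hutchinson26}. The latter rate is regarded as optimal because a sufficiently loose constraint gives back the unconstrained problem. That argument says nothing about the case in which the constraint matters.

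We show that in this case the answer is different. Call a system \emph{self-exciting} if its unconstrained optimal regulator violates the chance constraint and every input direction can affect the constraint. For such systems we give a learning algorithm that satisfies the constraint at every time and has regret $O(\log T)$, and we prove a matching lower bound. Near every other system the regret is $\Omega(\sqrt T)$, apart from the borderline case in which the unconstrained regulator meets the constraint with equality. Thus tightening a safety requirement can reduce the cost of learning from polynomial to logarithmic.

The upper bound rests on three facts. First, the optimal policy of a self-exciting system is nonlinear in every input direction, so it identifies the system without added noise. Second, although the control problem is nonconvex and this policy may be discontinuous, it depends on the model in a Lipschitz way in an integral norm. Third, the leading error in the probability of constraint satisfaction is then linear in the estimation error. The safety margin at time $k$ therefore has to cover only the bias and the variance of the estimate, which are $O(1/k)$, and not its standard deviation.

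Section~\ref{sec:prob} formulates the problem. Section~\ref{sec:main} analyzes the optimal policy, presents the algorithm, proves the upper and lower bounds, and compares them with earlier work. Section~\ref{sec:ex} verifies the assumptions in an example, and Section~\ref{sec:conc} concludes. Two technical propositions are proved in the appendices.

\section{Problem Formulation}\label{sec:prob}

The controlled system is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k ,
\end{equation}
where the state $x_k\in\R^n$ is observed, $u_k\in\R^m$ is the input, $x_0$ is given, and the $w_k$ are independent with law $\mathcal N(0,I)$. Any known positive definite noise covariance reduces to this one by a change of coordinates. The parameter $\theta=[A\ B]$ is unknown. We write $z_k=(x_k,u_k)\in\R^{n+m}$. The instantaneous cost is $\ell(x,u)=x^\T Qx+u^\T Ru$ with known positive definite $Q$ and $R$.

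A \emph{policy} chooses $u_k$ as a measurable function of $x_0,\dots,x_k$ and of a random seed independent of the noise. Let $\X\subset\R^n$ be a known Borel set, the main example being a polyhedron $\{x\mid Hx\le v\}$. For a given $\eta\in(0,1)$, the joint chance constraint is
\begin{equation}\label{eq:cc}
\Pr\{x_k\in\X\}\ge\eta .
\end{equation}
The probability is taken over the noise and the seed. We put $\alpha=1-\eta$, write $\chi$ for the indicator function of $\R^n\setminus\X$, and call $\E\chi(x_k)$ the \emph{risk} at time $k$.

Let $J_T^*(\theta)$ be the infimum of $\E\sum_{k<T}\ell(z_k)$ over all policies that satisfy \eqref{eq:cc} for $1\le k\le T$ on the system $\theta$. These policies may depend on $\theta$ and may be nonlinear, time-varying and randomized. A \emph{learner} is a policy that does not depend on $\theta$. Its regret is
\[
\Reg_T(\theta)=\E_\theta\sum_{k<T}\ell(z_k)-J_T^*(\theta).
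\]
The following prior knowledge is assumed throughout.

\begin{assumption}\label{as:prior}
The parameter lies in a known compact set $\Theta$, and $A$ is invertible for every $[A\ B]\in\Theta$.
\end{assumption}

\begin{assumption}\label{as:base}
A baseline policy $u_k=K_0x_k+d_0(x_k)+\xi_k$ is known, where $d_0$ is a bounded Borel function and the $\xi_k$ are independent and uniform on $[-\sigma,\sigma]^m$ with $\sigma>0$. There is $\alpha_0<\alpha$ such that, for every $\theta\in\Theta$, the matrix $A+BK_0$ is Schur stable and the risk of the baseline is at most $\alpha_0$ at all times $k\ge1$.
\end{assumption}

The set $\Theta$ need not be small. Invertibility of $A$ holds for every zero-order-hold discretization of a continuous-time linear system.

We recall some standard facts on the unconstrained problem \citep{Lancaster95}. For a stabilizable $\theta$, let $P$ be the stabilizing solution of the Riccati equation, and put
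\[
\Psi=R+B^\T PB,\qquad K=-\Psi^{-1}B^\T PA,\qquad F=A+BK .
\]
These matrices are smooth functions of $\theta$, and $F$ is Schur stable. With $|d|_\Psi^2=d^\T\Psi d$,
\begin{equation}\label{eq:ric}
\ell(x,u)+(Ax+Bu)^\T P(Ax+Bu)-x^\T Px=|u-Kx|_\Psi^2,\qquad RK+B^\T PF=0 .
\end{equation}
The second identity gives $(I+BR^{-1}B^\T P)F=A$, so $F$ is invertible whenever $A$ is.

Let $p_0(\theta)$ be the stationary risk of the regulator $u=Kx$. Let $\LL$ be the subspace of all $b\in\R^n$ such that $\chi(\cdot+tb)=\chi$ almost everywhere for each $t\in\R$. These are the directions that the constraint ignores.

\begin{definition}
A system $\theta\in\Theta$ is \emph{self-exciting} if
\begin{itemize}
\item[\textup{(S1)}] the constraint is binding, that is, $p_0(\theta)>\alpha$; and
\item[\textup{(S2)}] there is no nonzero $\zeta\in\R^m$ with $F^jB\zeta\in\LL$ for all $j\ge0$.
\end{itemize}
\end{definition}

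For a polyhedron with nonempty interior, $\LL=\ker H$, and (S2) says that the matrix obtained by stacking $HB,HFB,\dots,HF^{n-1}B$ has rank $m$. Condition (S2) also holds whenever $\X$ is bounded and $B$ has rank $m$. For $m=1$ it follows from (S1); see Remark~\ref{rem:single}.

\begin{remark}[Notation]
We write $|\cdot|$ for the Euclidean or Frobenius norm, $g\cdot\delta=\tr(g^\T\delta)$, and $\jb x=1+|x|$. For a Borel function $f$ on $\R^n$ and $q\ge1$, put
\[
\bar f(y)=\E f(y+w_0),\qquad [f]_q=\sup_{y}\ \jb y^{-q}\int_{|x-y|\le1}|f(x)|\,dx .
\]
We fix a compact neighborhood $\Omega$ of $\Theta$ that consists of stabilizable systems with invertible $A$. We also fix an upper bound $J^0$ over $\Theta$ for the stationary mean cost of the baseline, and set $\bar\lambda=2J^0/(\alpha-\alpha_0)$. Constants $c,C>0$ and $\kappa\in(0,1)$, and those in $O(\cdot)$, may change from line to line. They depend on the problem data and on the order of the norm or moment involved. They are uniform in time, in the system, and in the multiplier $\lambda\in[0,\bar\lambda]$ introduced below.
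\end{remark}

\section{Main Result}\label{sec:main}

Subsection~\ref{sub:known} treats a known system. Subsection~\ref{sub:exc} shows that the optimal policy is exciting and computes the effect of a model error on it. Subsections~\ref{sub:alg} and~\ref{sub:low} prove the two theorems. We use the terminology of Appendix~\ref{app:mc}: a closed loop is \emph{regular} if it is a stable linear system with a bounded perturbation, and $\PP$, $\mu$ and $\ZZ$ denote its transition kernel, its stationary law and the solution operator of its Poisson equation.

\subsection{Optimal policy for a known system}\label{sub:known}

We charge a price $\lambda$ for each violation and solve the resulting average cost problem. Define the seminorm
\[
\nu(b)=\sum_{j\ge0}\dist(F^jb,\LL)\le C|b| .
\]

\begin{lemma}\label{lem:bell}
For $\theta\in\Omega$ and $\lambda\in[0,\bar\lambda]$, there are a number $\rho$ and functions $G,U,h$ such that
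\begin{gather}
U(x)=\min_{d\in\R^m}\bigl\{|d|_\Psi^2+G(Fx+Bd)\bigr\},\qquad h=\lambda\chi+U-\rho,\qquad G=\bar h,\label{eq:bell}\\
|G(y+b)-G(y)|\le\lambda\nu(b)\quad\text{for all }y,b.\label{eq:lip}
\end{gather}
Moreover, $U$ is $C$-Lipschitz, $G$ is real analytic, and $|\nabla G|+|\nabla^2G|\le C$.
\end{lemma}

\begin{proof}
The functions $G$ that satisfy \eqref{eq:lip} and $G(0)=0$ form a convex set, which is compact for locally uniform convergence. Given such a $G$, define $U$ by \eqref{eq:bell}, and map $G$ to $\lambda\bar\chi+\bar U-\rho$, where $\rho$ makes the value at $0$ vanish. We have $|U(x+b)-U(x)|\le\lambda\nu(Fb)$. The function $\bar\chi$ is $1$-Lipschitz and constant along $\LL$. Since $\dist(b,\LL)+\nu(Fb)=\nu(b)$, the set is mapped into itself. The map is continuous by dominated convergence, because the minimizers lie in a fixed bounded set. The Schauder--Tychonoff theorem gives a fixed point. It is the Gaussian convolution of a bounded function plus a Lipschitz function, which implies the remaining assertions.
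\end{proof}

Fix such a solution and a Borel minimizer $d(x)$ in \eqref{eq:bell}. Put
\[
\pi(x)=\pi_{\theta,\lambda}(x)=Kx+d(x),\qquad y(x)=Fx+Bd(x).
\]
The first-order condition is
\begin{equation}\label{eq:foc}
d(x)=-\tfrac12\Psi^{-1}B^\T\nabla G(y(x)).
\end{equation}
Hence $|d|\le C$ and the closed loop is regular. Let $p(\theta,\lambda)$ be its stationary risk, so that $p(\theta,0)=p_0(\theta)$. Define the \emph{gap} of an input by
\[
\Gamma(x,u)=|u-Kx|_\Psi^2+G(Ax+Bu)-U(x)\ge0 .
\]
With $V(x)=x^\T Px+h(x)$, equations \eqref{eq:ric} and \eqref{eq:bell} give
\begin{equation}\label{eq:id}
\ell(x,u)+\lambda\chi(x)+\bar V(Ax+Bu)-V(x)=\tr P+\rho+\Gamma(x,u).
\end{equation}

The function $\Gamma(x,\cdot)$ need not be convex, and it may have several minimizers or a degenerate one. The next lemma shows that it nevertheless grows quadratically on average over $x$. The reason is that a shift of the state tilts the minimization in \eqref{eq:bell} by a linear function.

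\begin{lemma}\label{lem:growth}
For every ball $\BB\subset\R^n$ of radius one and every Borel function $u(\cdot)$,
\[
\Bigl(\int_\BB|u(x)-\pi(x)|\,dx\Bigr)^2\le C\int_\BB\Gamma(x,u(x))\,dx .
\]
\end{lemma}

\begin{proof}
Let $\zeta\in\R^m$ and $s=F^{-1}B\zeta$. Use the candidate $u-Kx-\zeta$ in the minimum defining $U(x+s)$, and the candidate $d(x)+\zeta$ in the one defining $U(x-s)$. This gives
\begin{align*}
U(x+s)&\le U(x)+\Gamma(x,u)-2\zeta^\T\Psi(u-Kx)+|\zeta|_\Psi^2,\\
U(x-s)&\le U(x)+2\zeta^\T\Psi d(x)+|\zeta|_\Psi^2 .
\end{align*}
Adding them, we obtain
\begin{equation}\label{eq:tilt}
2\zeta^\T\Psi(u-\pi(x))\le\Gamma(x,u)+D_\zeta(x),
\end{equation}
where $D_\zeta(x)=2|\zeta|_\Psi^2+2U(x)-U(x+s)-U(x-s)$. The choice $u=\pi(x)$ shows that $D_\zeta\ge0$.

Let $\varphi\ge1_\BB$ be a translate of a fixed smooth function with compact support. A change of variables and the Lipschitz bound on $U$ give
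\[
\int_\BB D_\zeta\le\int\varphi D_\zeta
=2|\zeta|_\Psi^2\int\varphi+\int\bigl(\varphi(x+s)-\varphi(x)\bigr)\bigl(U(x+s)-U(x)\bigr)dx\le C|\zeta|^2 .
\]
Let $e_i$ be the $i$th coordinate vector and $t>0$. Apply \eqref{eq:tilt} with $\zeta=\pm\frac t2\Psi^{-1}e_i$, and note that $D_\zeta=D_{-\zeta}$. Integration yields
\[
t\int_\BB|u_i(x)-\pi_i(x)|\,dx\le\int_\BB\Gamma(x,u(x))\,dx+Ct^2 .
\]
Optimize over $t$ and sum over $i$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $(\theta,\lambda),(\theta',\lambda')\in\Omega\times[0,\bar\lambda]$ and $\eps=|\theta-\theta'|+|\lambda-\lambda'|$. Mark the objects of the second pair by primes. Then
\[
[\pi'-\pi]_1\le C\eps,\qquad[\Gamma(\cdot,\pi'(\cdot))]_2\le C\eps^2,\qquad|p(\theta',\lambda')-p(\theta,\lambda)|\le C\eps .
\]
\end{lemma}

\begin{proof}
Put $\Delta=h'-h$. Use $d(x)$ as a candidate for $U'(x)$, and $d'(x)$ as a candidate for $U(x)$. Since $G'$ is Lipschitz and $d,d'$ are bounded,
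\[
\bar\Delta(Fx+Bd'(x))-C\eps\jb x\le U'(x)-U(x)\le\bar\Delta(Fx+Bd(x))+C\eps\jb x .
\]
Thus $U'(x)-U(x)$ is within $C\eps\jb x$ of a convex combination of these two values of $\bar\Delta$, with Borel weights. Let $\PP$ be the regular kernel that chooses between $d(x)$ and $d'(x)$ with those weights. Then $(I-\PP)\Delta=f+\rho-\rho'$, where $|f(x)|\le C\eps\jb x$. By Proposition~\ref{prop:mc}, the function $\Delta-\ZZ f$ is constant, and hence
\[
|\nabla G'(y)-\nabla G(y)|\le C\eps\jb y .
\]

We have $\nabla_u\Gamma=2\Psi(u-Kx)+B^\T\nabla G(Ax+Bu)$, and $\nabla^2G$ is bounded. Therefore $|\nabla_u(\Gamma-\Gamma')|\le C\eps\jb x$ on the segment from $\pi(x)$ to $\pi'(x)$. Since $\Gamma(x,\pi(x))=\Gamma'(x,\pi'(x))=0$ and $\Gamma'\ge0$,
\[
\Gamma(x,\pi'(x))\le(\Gamma-\Gamma')(x,\pi'(x))-(\Gamma-\Gamma')(x,\pi(x))\le C\eps\jb x\,|\pi'(x)-\pi(x)| .
\]
Inserting this in Lemma~\ref{lem:growth} proves the first assertion, and the second then follows from the same display. The third follows from the first and Proposition~\ref{prop:mc}(iii).
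\end{proof}

Let $\theta\in\Theta$. Averaging \eqref{eq:bell} under the stationary law of $\pi$ gives $\rho\ge\lambda p(\theta,\lambda)$. Averaging \eqref{eq:id} under that of the baseline gives $\rho\le J^0+\lambda\alpha_0$. Hence
\begin{equation}\label{eq:slater}
p(\theta,\bar\lambda)\le(\alpha+\alpha_0)/2<\alpha .
\end{equation}
Let $\lambda_\theta$ be the least $\lambda\ge0$ with $p(\theta,\lambda)\le\alpha$, and let $\pi_\theta,\Gamma_\theta,\rho_\theta$ be the corresponding objects. By continuity, either $\lambda_\theta=0$ or $p(\theta,\lambda_\theta)=\alpha$. By \eqref{eq:id}, the stationary cost of $\pi_\theta$ is therefore
\[
J^*(\theta)=\tr P+\rho_\theta-\lambda_\theta\alpha .
\]

\begin{lemma}\label{lem:bench}
For $\theta\in\Theta$, we have $|J_T^*(\theta)-TJ^*(\theta)|\le C$. Moreover, there is a constant $T_0$ such that every policy of finite cost that satisfies \eqref{eq:cc} for $1\le k\le T$ obeys
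\begin{align}
\Reg_T(\theta)&\ge\frac12\sum_{k<T-T_0}\E\Gamma_\theta(z_k)+\lambda_\theta\sum_{1\le k<T-T_0}\bigl(\alpha-\E\chi(x_k)\bigr)-C,\label{eq:reglow}\\
\E|z_k|^2&\le C+C\sum_{j\le k}\kappa^{k-j}\E\Gamma_\theta(z_j)\qquad(k<T).\label{eq:mom}
\end{align}
\end{lemma}

\begin{proof}
Follow the baseline until an independent time $\tau$ with $\Pr\{\tau=t\}=\beta(1-\beta)^t$, $t\ge0$, and use $\pi_\theta$ from then on. By Proposition~\ref{prop:mc}(ii), the risk at time $k\ge1$ is at most
\[
\alpha-(\alpha-\alpha_0)(1-\beta)^{k+1}+C\beta\sum_{t\le k}(1-\beta)^t\kappa^{k-t}.
\]
This is at most $\alpha$ for all $k$ if $\beta$ is a sufficiently small constant. The cost of this policy is at most $TJ^*+C(1+\E\tau)$. Hence $J_T^*\le TJ^*+C$.

Now consider any policy of finite cost. Since $U(x)\le G(Fx)$ and $G$ is Lipschitz, $\Gamma_\theta(x,u)\ge c|u-Kx|^2-C$. Together with $x_{k+1}=Fx_k+B(u_k-Kx_k)+w_k$, this gives \eqref{eq:mom}.

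We may assume that $T'=T-T_0$ is positive. Summing \eqref{eq:id},
\[
\sum_{k<T'}\E\ell(z_k)=T'J^*+\sum_{k<T'}\E\Gamma_\theta(z_k)+\lambda_\theta\sum_{k<T'}\bigl(\alpha-\E\chi(x_k)\bigr)+V(x_0)-\E V(x_{T'}).
\]
The last $T_0$ steps cost at least $\E\,x_{T'}^\T P_{T_0}x_{T'}$, where $P_{T_0}$ is the $T_0$th Riccati iterate starting from zero. These iterates increase to $P$, uniformly on $\Theta$ by Dini's theorem. Since $h$ grows at most linearly, for any $\eps>0$ we can choose $T_0$ so that $V(x)-x^\T P_{T_0}x\le\eps|x|^2+C_\eps$. For small $\eps$, \eqref{eq:mom} and \eqref{eq:sys} give
\[
\eps\,\E|x_{T'}|^2\le C+\frac12\sum_{k<T'}\E\Gamma_\theta(z_k).
\]
Thus the total cost is at least $TJ^*$ plus the right-hand side of \eqref{eq:reglow}. Under \eqref{eq:cc} both sums there are nonnegative, so $J_T^*\ge TJ^*-C$. The upper bound on $J_T^*$ gives \eqref{eq:reglow}.
\end{proof}

By \eqref{eq:reglow}, unused risk is paid for at the price $\lambda_\theta$. When the constraint is binding, a learner whose risk stays $ck^{-1/2}$ below $\alpha$ has regret $\Omega(\sqrt T)$, however well it identifies the system.

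\subsection{Exploration provided by the constraint}\label{sub:exc}

Under a linear feedback, the regressor $z_k$ stays in a proper subspace and $\theta$ cannot be identified. A binding constraint removes this obstruction.

\begin{lemma}\label{lem:exc}
Suppose that $\theta\in\Theta$ satisfies \textup{(S2)} and $\lambda\in(0,\bar\lambda]$. Then the stationary second moment matrix of $z=(x,\pi_{\theta,\lambda}(x))$ is positive definite.
\end{lemma}

\begin{proof}
Let $\mathcal I=\{b\mid b^\T\nabla G\equiv0\}$. We first show that
\begin{equation}\label{eq:analytic}
b^\T\nabla G(y(x))=0\text{ for almost every }x\quad\Longrightarrow\quad b\in\mathcal I .
\end{equation}
By \eqref{eq:foc}, we have $x=\Xi(y(x))$ for the Lipschitz map
\[
\Xi(y)=F^{-1}\bigl(y+\tfrac12B\Psi^{-1}B^\T\nabla G(y)\bigr).
\]
If $b\notin\mathcal I$, the zero set of the analytic function $b^\T\nabla G$ has measure zero, and so does its image under $\Xi$. That image contains every $x$ with $b^\T\nabla G(y(x))=0$. This proves \eqref{eq:analytic}.

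Next let $b\in\mathcal I$. For each $t$, the bounded function $h(\cdot+tb)-h$ has zero Gaussian convolution. It vanishes almost everywhere, since the Fourier transform of a Gaussian has no zeros. That is,
\[
U(x)-U(x+tb)=\lambda\bigl(\chi(x+tb)-\chi(x)\bigr)\quad\text{for almost every }x .
\]
The left-hand side is continuous in $(x,t)$, so it takes values in $\{0,\pm\lambda\}$ everywhere. It vanishes at $t=0$, and hence identically. Thus $b\in\LL$, and $U$ is constant along $b$.

At almost every $x$ the function $U$ is differentiable. At such a point $\nabla U(x)=F^\T\nabla G(y(x))$, because the smooth function $x'\mapsto|d(x)|_\Psi^2+G(Fx'+Bd(x))$ touches $U$ from above at $x$. Now \eqref{eq:analytic} gives $Fb\in\mathcal I$. By induction, $F^jb\in\LL$ for all $j\ge0$.

Finally, suppose that $a^\T\pi(x)+\tilde a^\T x=0$ almost surely under the stationary law, which has a positive density. Then the bounded function $a^\T d$ agrees almost everywhere with a linear function, so it vanishes almost everywhere. By \eqref{eq:foc} and \eqref{eq:analytic}, $B\Psi^{-1}a\in\mathcal I$. Condition (S2) forces $a=0$, and then $\tilde a=0$.
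\end{proof}

\begin{remark}\label{rem:single}
If $m=1$ and (S2) fails, then $\nu(B)=0$. By \eqref{eq:lip} and \eqref{eq:foc}, $d=0$ for every $\lambda$, so \eqref{eq:slater} gives $p_0(\theta)<\alpha$. Hence a single-input system is self-exciting exactly when its constraint is binding.
\end{remark}

For the rest of this subsection and the next, fix a nonempty compact set $\Theta^*\subset\Theta$ of self-exciting systems and regard it as part of the problem data.

\begin{lemma}\label{lem:mult}
There is $r>0$ such that, whenever $\dist(\theta,\Theta^*)\le2r$ and $|\alpha'-\alpha|\le r$, the equation $p(\theta,\lambda)=\alpha'$ has a unique solution $\lambda(\theta,\alpha')\in[0,\bar\lambda]$. This solution is positive and is Lipschitz in $(\theta,\alpha')$.
\end{lemma}

\begin{proof}
By (S1), \eqref{eq:slater} and Lemma~\ref{lem:stab}, for small $r$ all such $\theta$ lie in $\Omega$ and satisfy $p(\theta,\bar\lambda)<\alpha'\le p(\theta,0)-c$. So a solution $\lambda$ exists, and it is positive. Fix $\theta$ and omit it from the notation.

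Let $(x_k)_{k\in\mathbb Z}$ be the stationary closed loop of $\pi_{\theta,\lambda}$. Put $e=\E|d(x_0)|_\Psi^2$ and $Y_k=\sum_{j\ge0}F^jBd(x_{k-1-j})$, which is bounded. For $s\in\R$, the stationary process $x_k^s=x_k+sY_k$ satisfies
\[
x_{k+1}^s=Fx_k^s+(1+s)Bd(x_k)+w_k .
\]
Its risk is $\phi(s)=\E\bar\chi(y(x_{-1})+sY_0)$, so $|\phi''|\le C$. Also $\phi(0)=\alpha'$ and $\phi(-1)=p(0)$. It follows that $c\le\E|Y_0|\le C\sqrt e$, and $e$ is bounded away from zero.

For any $\lambda'\in[0,\bar\lambda]$, use the candidate $(1+s)d(x_0)$ at the state $x_0^s$ in \eqref{eq:bell} and take expectations. This gives
\[
\rho(\lambda')\le(1+s)^2e+\lambda'\phi(s),
\]
with equality for $\lambda'=\lambda$ and $s=0$. Hence $\phi'(0)=-2e/\lambda\le-c$. The derivative of the right-hand side at $s=0$ is $(\lambda'-\lambda)\phi'(0)$, and its second derivative is at most $C$. Minimizing over $s$,
\[
\rho(\lambda')\le\rho(\lambda)+(\lambda'-\lambda)p(\lambda)-c(\lambda'-\lambda)^2 .
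\]
Exchanging the roles of $\lambda$ and $\lambda'$ and taking $s=0$ gives $\rho(\lambda)\le\rho(\lambda')+(\lambda-\lambda')p(\lambda')$. The sum of these two inequalities yields $|p(\lambda')-p(\lambda)|\ge c|\lambda'-\lambda|$. Uniqueness follows. So does the Lipschitz property, since $p$ is Lipschitz in $\theta$.
\end{proof}

Write $\pi[\theta',\alpha']=\pi_{\theta',\lambda(\theta',\alpha')}$ for the policy designed for the model $\theta'$ and the risk level $\alpha'$.

\begin{lemma}\label{lem:exp}
The following holds after decreasing $r$. Let $\theta\in\Theta$ and $\theta'$ be within $2r$ of $\Theta^*$, with $|\theta'-\theta|\le r$ and $|\alpha'-\alpha|\le r$. Put $\eps=|\theta'-\theta|+|\alpha'-\alpha|$. Then the closed loop of $\pi[\theta',\alpha']$ on the system $\theta$ is regular, and its stationary risk $\tilde p$, cost $\tilde J$ and second moment matrix $\tilde\Sigma$ of $z$ satisfy
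\[
\tilde p=\alpha'-g_\theta\cdot(\theta'-\theta)+O(\eps^2),\qquad
\tilde J=J^*(\theta)+\lambda_\theta(\alpha-\tilde p)+O(\eps^2),\qquad
cI\preceq\tilde\Sigma\preceq CI .
\]
Here $g_\theta$ depends only on $\theta$, and $|g_\theta|\le C$.
\end{lemma}

\begin{proof}
For small $r$, the matrices $A+BK'$ lie in a compact set of Schur stable matrices, which gives regularity. Put $\pi=\pi_\theta$, $\pi'=\pi[\theta',\alpha']$, $z=(x,\pi(x))$ and $z'=(x,\pi'(x))$. Lemmas~\ref{lem:stab} and~\ref{lem:mult} give $[\pi'-\pi]_1\le C\eps$.

Let $\PP$, $\PP_1$ and $\PP_2$ be the kernels of the pairs $(\theta,\pi)$, $(\theta,\pi')$ and $(\theta',\pi')$. Proposition~\ref{prop:mc}(iii) applies to any two of them, with distance $C\eps$. Put $f=\ZZ\chi$ and $f_2=\ZZ_2\chi$. Since $\mu_2\chi=\alpha'$, that proposition and Taylor's formula give
\[
\tilde p-\alpha'=\int\bigl(\bar f_2(\theta z')-\bar f_2(\theta'z')\bigr)d\mu_1
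=-\Bigl(\int\nabla\bar f_2(\theta z')\,z'^\T d\mu_1\Bigr)\cdot(\theta'-\theta)+O(\eps^2).
\]
In the last integral, replace $f_2$ by $f$, then $z'$ by $z$, and then $\mu_1$ by $\mu$. The first and third replacements change it by $O(\eps)$ by Proposition~\ref{prop:mc}(iii). The second does so by parts (i) and (ii) of that proposition and the bound on $[\pi'-\pi]_1$. This proves the first formula, with $g_\theta=\int\nabla\bar f(\theta z)z^\T d\mu$.

Averaging \eqref{eq:id} under $\mu_1$ gives
\[
\tilde J=J^*(\theta)+\lambda_\theta(\alpha-\tilde p)+\int\Gamma_\theta(z')\,d\mu_1 ,
\]
and the integral is $O(\eps^2)$ by Lemma~\ref{lem:stab}.

The same replacements show that $\Sigma(\theta)=\int zz^\T d\mu$ is Lipschitz in $\theta$ and that $\tilde\Sigma=\Sigma(\theta)+O(\eps)$. By Lemma~\ref{lem:exc}, $\Sigma$ is positive definite on the compact set $\Theta^*$. The last assertion follows for small $r$.
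\end{proof}

\subsection{Safe learning algorithm with logarithmic regret}\label{sub:alg}

Algorithm~\ref{alg} works in stages indexed by $N=N_0,2N_0,4N_0,\dots$. Stage $N$ consists of the times $\tau_N\le k<\tau_{2N}$. It normally uses the optimal policy of an estimated model, with the risk level lowered by $M/N$. A change of policy causes a transient in the risk, so the time of the change is randomized. This spreads the transient over $N$ steps.

\begin{algorithm}[ht]
\caption{Safe certainty equivalent learning with parameters $r,\gamma,M,N_0$}\label{alg}
\begin{algorithmic}[1]
\State Start stage $N_0$ at time $\tau_{N_0}=0$, with the baseline as its policy $\pi^{(N_0)}$.
\For{$N=2N_0,4N_0,8N_0,\dots$}
\State At time $2N$, with $I_N=\{3N/2,\dots,2N-1\}$, compute $\hat\Sigma_N=\frac2N\sum_{k\in I_N}z_kz_k^\T$.
\State If $\gamma I\preceq\hat\Sigma_N\preceq\gamma^{-1}I$, \emph{accept} the estimate $\hat\theta_N=\frac2N\sum_{k\in I_N}x_{k+1}z_k^\T\hat\Sigma_N^{-1}$.
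\If{the estimate is accepted and $\dist(\hat\theta_N,\Theta^*)\le r$}
\State $\pi^{(N)}\gets\pi[\hat\theta_N,\alpha-M/N]$
\Else
\State $\pi^{(N)}\gets$ baseline
\EndIf
\State Draw $\tau_N$ uniformly from $\{2N,\dots,3N-1\}$, independently of everything else.
\State Use $\pi^{(N)}$ in stage $N$. If $|x_k|>N$, use the baseline from time $k$ to the end of the stage.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
Let Assumptions~\ref{as:prior} and~\ref{as:base} hold, and let $\Theta^*\subset\Theta$ be a nonempty compact set of self-exciting systems. There are parameters $r,\gamma,M,N_0$ and a constant $C$, depending only on the problem data, for which Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[\textup{(a)}] For every $\theta\in\Theta$, the joint chance constraint \eqref{eq:cc} holds at every time $k\ge1$.
\item[\textup{(b)}] For every $\theta\in\Theta^*$ and $T\ge2$, we have $\Reg_T(\theta)\le C\log T$.
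\end{itemize}
\end{theorem}

\begin{proof}
Take $r$ from Lemma~\ref{lem:exp} and $\gamma$ from Proposition~\ref{prop:ls} in Appendix~\ref{app:ls}. We will choose $M\ge1$ and then a large $N_0\ge M^2$. Until they are chosen, no constant depends on $M$ or $N_0$.

Fix $\theta\in\Theta$ and condition on the switching times. For $N\ge2N_0$, let $\delta_N=\hat\theta_N-\theta$ if the estimate is accepted, and $\delta_N=0$ otherwise. Let $\mathcal E_N$ be the event of Proposition~\ref{prop:ls}, on which $|\delta_N|\le N^{-1/3}\le r$. On this event, let $p_N$ and $J_N$ be the stationary risk and cost of $\pi^{(N)}$ on the system $\theta$. If $\dist(\theta,\Theta^*)>2r$, put $g_\theta=0$.

We claim that on $\mathcal E_N$
\begin{equation}\label{eq:pN}
p_N\le\alpha-\frac MN-g_\theta\cdot\delta_N+C|\delta_N|^2+\frac CN .
\end{equation}
If $\pi^{(N)}$ is designed from $\hat\theta_N$, then $\dist(\theta,\Theta^*)\le2r$, and \eqref{eq:pN} follows from Lemma~\ref{lem:exp} and $M^2/N^2\le1/N$. If $\pi^{(N)}$ is the baseline, then $p_N\le\alpha_0$, and \eqref{eq:pN} holds for large $N_0$.

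Take expectations in \eqref{eq:pN} over $\mathcal E_N$. Proposition~\ref{prop:ls} shows that, for $k$ in stage $N$,
\begin{equation}\label{eq:stage}
\E\chi(x_k)\le\alpha-\frac MN+\frac CN+C\kappa^{k-\tau_N}.
\end{equation}

Now remove the conditioning. The initial stage has risk at most $\alpha_0$ and contains all $k<4N_0$. Any later $k$ satisfies $2N\le k<4N$ for one stage index $N\ge2N_0$, and it lies in stage $N/2$ or stage $N$. We have $k-\tau_{N/2}>N/2$ and
\[
\E\bigl[\kappa^{k-\tau_N}1\{\tau_N\le k\}\bigr]\le\frac1{N(1-\kappa)} .
\]
Hence \eqref{eq:stage} bounds the risk at time $k$ by $\alpha-(M-C)/N$. Choosing $M\ge C$ proves (a).

For (b), let $\theta\in\Theta^*$ and condition on the switching times again. On $\mathcal E_N$ an accepted estimate is always used, and Lemma~\ref{lem:exp} then gives
\[
J_N\le J^*(\theta)+\lambda_\theta\Bigl(\frac MN+g_\theta\cdot\delta_N\Bigr)+C|\delta_N|^2+\frac CN .
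\]
A rejection has probability $O(N^{-2})$ and gives $J_N\le J^0$. Proposition~\ref{prop:ls} and the same averaging over $\tau_N$ yield
\[
\E\ell(z_k)\le J^*(\theta)+CM/k\qquad(k\ge8N_0).
\]
The first $8N_0$ steps cost at most a constant, by \eqref{eq:crude}. Summing over $k<T$ and using Lemma~\ref{lem:bench} proves (b).
\end{proof}

\begin{remark}
Part (a) concerns the unconditional probability \eqref{eq:cc}. Given the data, the stationary risk of the current policy may lie on either side of $\alpha$, typically by $O(k^{-1/2})$. The theorem is also a statistical statement. The algorithm solves $O(\log T)$ nonconvex planning problems, and we make no claim about their computational cost.
\end{remark}

\subsection{Lower bounds}\label{sub:low}

We begin with a comparison of two systems. Fix a learner and a ball $\BB$ of radius one, and put
\[
\mathcal D(\theta,\theta')=\int_\BB|\pi_\theta-\pi_{\theta'}|\,dx,\qquad
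\mathcal G_N(\theta)=\sum_{k=N}^{2N-1}\E_\theta\Gamma_\theta(z_k).
\]

\begin{lemma}\label{lem:two}
Let $\theta,\theta'\in\Theta$ and $N\ge1$ satisfy
\[
\sum_{k<2N}\E_\theta|z_k|^2\le C_1N,\qquad\sum_{k<2N}\E_\theta|(\theta'-\theta)z_k|^2\le\frac14 .
\]
Then $\mathcal G_N(\theta)+\mathcal G_N(\theta')\ge cN\mathcal D(\theta,\theta')^2$, where $c$ depends on $\BB$ and $C_1$ but not on the learner.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence between the two laws of the seed and $x_0,\dots,x_{2N}$ is half of the second sum. By Pinsker's inequality, their total variation distance is at most $1/4$.

Fix $k\in[N,2N)$ and a history consisting of the seed and $x_0,\dots,x_{k-1}$. This history determines $z_{k-1}$ and a function $u(\cdot)$ with $u_k=u(x_k)$. If $|z_{k-1}|^2\le4C_1$, the conditional density of $x_k$ is at least $c$ on $\BB$ under both systems. By Lemma~\ref{lem:growth} and the triangle inequality, the two conditional expectations of the gap then sum to at least $c\mathcal D(\theta,\theta')^2$.

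Integrate this bound against the minimum of the two laws of the history. That measure gives the event $|z_{k-1}|^2\le4C_1$ mass at least $3/4-\E_\theta|z_{k-1}|^2/(4C_1)$. These masses sum over $k$ to at least $N/2$.
\end{proof}

\begin{theorem}\label{thm:low}
Let Assumptions~\ref{as:prior} and~\ref{as:base} hold, and let $\theta^0$ be an interior point of $\Theta$. There is $c>0$ such that the following holds for all large $T$ and every learner that satisfies \eqref{eq:cc} for $1\le k\le T$ on all systems in $\Theta$.
\begin{itemize}
\item[\textup{(a)}] $\sup_{\theta\in\Theta}\Reg_T(\theta)\ge c\log T$.
\item[\textup{(b)}] If $p_0(\theta^0)<\alpha$, or if \textup{(S2)} fails at $\theta^0$, then $\sup_{\theta\in\Theta}\Reg_T(\theta)\ge c\sqrt T$.
\end{itemize}
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\theta^0$. We may assume that the supremum is at most $\sqrt T$. By \eqref{eq:reglow} and \eqref{eq:mom}, the first hypothesis of Lemma~\ref{lem:two} then holds with a fixed $C_1$ for all $\theta\in\Theta$ and all $N$ with
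\begin{equation}\label{eq:range}
\sqrt T\le N\le(T-T_0)/2 .
\end{equation}

Let $A,B,P,K,\Psi,F$ belong to $\theta^0$. For a vector $\zeta$ with $|\zeta|_\Psi=1$, consider the line of systems
\[
\theta^\beta=\theta^0+\beta\,e_1\zeta^\T\Psi\,[-K\ \ I],\qquad\beta\in\R,
\]
where $e_1\in\R^n$ is the first coordinate vector. We mark their matrices by the superscript $\beta$. The gain $K$ has the same closed loop $F$ on all these systems. Hence $P^\beta\preceq P$, and smoothness gives $P^\beta=P+O(\beta^2)$. From $\Psi^\beta(K^\beta-K)=-RK-(B^\beta)^\T P^\beta F$ and \eqref{eq:ric}, we obtain
\begin{equation}\label{eq:dK}
K^\beta=K-\beta\,\zeta e_1^\T PF+O(\beta^2),\qquad e_1^\T PF\ne0 .
\end{equation}

(a) Choose any such $\zeta$ and a small $\beta_0>0$ with $K^{\beta_0}\ne K$ and $\theta^\beta\in\Theta$ for $0\le\beta\le\beta_0$. Each optimal policy differs from its linear part by at most $C$. We can therefore place $\BB$ so far from the origin that $\mathcal D(\theta^s,\theta^t)\ge1$ for all $s$ near $0$ and $t$ near $\beta_0$.

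For each power of two $N$ in \eqref{eq:range}, let $L_N$ be the least power of two exceeding $C_2\sqrt N$. For a large constant $C_2$, Lemma~\ref{lem:two} applies to any two points of the segment whose values of $\beta$ differ by $\beta_0/L_N$. Let $L$ be the largest $L_N$, and consider the grid $\{i\beta_0/L\mid0\le i<L\}$.

For each $N$, the grid splits into progressions of $L_N$ points with step $\beta_0/L_N$. For large $T$, each progression starts near $0$ and ends near $\beta_0$. Its consecutive $\mathcal D$-distances therefore sum to at least $1$, and their squares sum to at least $1/L_N$. By Lemma~\ref{lem:two}, the average of $\mathcal G_N$ over the progression is at least $cN/L_N^2\ge c'>0$. The same holds for the average over the whole grid. There are at least $c\log T$ values of $N$, and their time windows are disjoint. Now \eqref{eq:reglow} proves (a).

(b) If (S2) fails, choose $\zeta$ with $\nu(B\zeta)=0$. Then
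\[
\nu^\beta(B^\beta\zeta)\le\sum_{j\ge0}\bigl|(F^\beta)^jB^\beta\zeta-F^jB\zeta\bigr|\le C|\beta| ,
\]
where $F^\beta=A^\beta+B^\beta K^\beta$. If $p_0(\theta^0)<\alpha$, choose any $\zeta$, and note that $\lambda_{\theta^\beta}=0$ for small $\beta$. In both cases
\begin{equation}\label{eq:hidden}
\lambda_{\theta^\beta}\,\nu^\beta(B^\beta\zeta)\le C|\beta|\quad\text{for small }\beta .
\end{equation}

By \eqref{eq:lip} and \eqref{eq:hidden}, the function $G$ of $\theta^0$ is constant along $B\zeta$. Minimizing over changes of the input in the direction $\zeta$ shows that
\begin{equation}\label{eq:info}
\Gamma_{\theta^0}(x,u)\ge\bigl(\zeta^\T\Psi(u-Kx)\bigr)^2,\quad\text{and hence}\quad|(\theta^\beta-\theta^0)z|^2\le\beta^2\,\Gamma_{\theta^0}(z).
\end{equation}
By \eqref{eq:lip}, \eqref{eq:foc} and \eqref{eq:hidden}, the nonlinear part $d^\beta$ of $\pi_{\theta^\beta}$ satisfies $|\zeta^\T\Psi^\beta d^\beta|\le C|\beta|$. With \eqref{eq:dK} and $\Psi^\beta=\Psi+O(\beta)$, this gives
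\[
\zeta^\T\Psi\bigl(\pi_{\theta^\beta}(x)-\pi_{\theta^0}(x)\bigr)=-\beta\,e_1^\T PFx+O(|\beta|+\beta^2|x|).
\]
So $\mathcal D(\theta^0,\theta^\beta)\ge c|\beta|$ for small $\beta$, if $\BB$ is a fixed ball far enough in the direction $F^\T Pe_1$.

Take $\beta=T^{-1/4}$ and $N=\lfloor(T-T_0)/2\rfloor$. If $\sum_{k<2N}\E_{\theta^0}\Gamma_{\theta^0}(z_k)>\sqrt T/4$, then \eqref{eq:reglow} proves (b). Otherwise \eqref{eq:info} gives the second hypothesis of Lemma~\ref{lem:two}. Then $\mathcal G_N(\theta^0)+\mathcal G_N(\theta^\beta)\ge cN\beta^2\ge c'\sqrt T$, and \eqref{eq:reglow} again proves (b).
\end{proof}

Both theorems remain valid when $\Theta$ is replaced by a closed ball inside it. Conditions (S1) and (S2) are open, because $p_0$ and $\nu(B\zeta)$ are continuous. This gives the following classification.

\begin{corollary}\label{cor}
Let $\theta^0$ be an interior point of $\Theta$ with $p_0(\theta^0)\ne\alpha$. On every sufficiently small closed ball around $\theta^0$, the minimax regret of learners satisfying \eqref{eq:cc} has order exactly $\log T$ if $\theta^0$ is self-exciting, and is $\Omega(\sqrt T)$ otherwise.
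\end{corollary}

\subsection{Comparison with related work}\label{sub:rel}

We take the requirement \eqref{eq:cc} at every time from \citet{Okawa20}. They treat deterministic nonlinear systems with an unknown cost and do not bound the regret. Our systems are linear and noisy with a known cost, and we determine the optimal rate of learning.

For unconstrained LQ control, \citet{Mania19} showed that the loss of certainty equivalence is quadratic in the model error. Lemmas~\ref{lem:growth} and~\ref{lem:stab} establish this for the nonconvex Lagrangian problem here. The Lagrangian treatment of constraints itself is classical \citep{Altman99}. \citet{Cassel20} obtained polylogarithmic regret when one of the two system matrices is known, under a nondegeneracy condition if it is $B$ that is unknown. In Theorem~\ref{thm:up} both matrices are unknown. The line of systems in Theorem~\ref{thm:low} is the construction of \citet{Simchowitz20}, and the underlying lack of identifiability goes back to \citet{Polderman86}. See \citet{Ziemann22} for its general role in $\sqrt T$ lower bounds.

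\citet{Dean19} and \citet{Li21} studied robust constraints with bounded noise. The latter obtained $\tilde O(T^{2/3})$ regret against safe linear controllers. \citet{Schiffer24,Schiffer25} obtained $\tilde O(\sqrt T)$ regret in dimension one against nonlinear classes such as truncated linear controllers, with constraints enforced with high probability along the trajectory. They observed that the nonlinearity caused by a constraint speeds up identification. Lemma~\ref{lem:exc} develops this idea for the optimal chance-constrained policy in any dimension. The safety requirements in these papers differ from \eqref{eq:cc}, and we do not claim logarithmic regret under them.

The closest result is that of \citet{Hutchinson26}, who proved $\tilde O(\sqrt T)$ regret for multidimensional LQ control with chance constraints at every time. Their algorithm selects an optimistic policy and scales it back until its safety can be verified. For self-exciting systems with a state constraint, Theorem~\ref{thm:up} lowers the rate to the optimal $\log T$. It also treats the joint constraint exactly and competes with all causal policies. It does not cover input constraints, and it gives no regret bound outside $\Theta^*$.

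\section{Verification in an Example}\label{sec:ex}

Consider $x_{k+1}=ax_k+bu_k+w_k$ with $x_0=0$ and
\[
\Theta=[0.9,1.1]^2,\qquad Q=1,\qquad R=12,\qquad\X=[-2.5,2.5],\qquad\eta=0.95 .
\]
Assumption~\ref{as:prior} holds. Take the baseline $u_k=-x_k+\xi_k$ with $\sigma=0.1$. Since $|a-b|\le0.2$, the state is a centered Gaussian variable of variance at most $1/0.96$ plus a term bounded by $0.11/0.8$. Its risk is at most $2(1-\Phi(2.31))<0.025$, where $\Phi$ is the standard normal distribution function. So Assumption~\ref{as:base} holds.

The optimal unconstrained pole $F\in(0,1)$ satisfies
\[
F+\frac1F=a+\frac1a+\frac{b^2}{12a}<2.124 ,
\]
so $F>0.7$. The stationary standard deviation exceeds $1.4$, and $p_0>2(1-\Phi(1.79))>0.07$. By Remark~\ref{rem:single}, every system in $\Theta$ is self-exciting. The minimax regret over $\Theta$ has order $\log T$.

Now widen the safe set to $[-4,4]$. At $a=b=1$ we have $F=3/4$ and $p_0=2(1-\Phi(\sqrt7))<0.01$. By Theorem~\ref{thm:low}(b), the minimax regret becomes $\Omega(\sqrt T)$.

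\section{Conclusion and Future Work}\label{sec:conc}

We determined when an unknown linear system can be controlled with logarithmic regret under a joint chance constraint at every time. Under Assumptions~\ref{as:prior} and~\ref{as:base}, and outside the borderline case $p_0=\alpha$, this is possible near a system exactly when the constraint is binding and no input direction is hidden from it. For these systems the optimal safe policy supplies the exploration, and a safety margin of order $1/k$ suffices.

Singular state matrices, the borderline case and efficient planning are not treated here. It would also be of interest to find an analogue of Lemma~\ref{lem:exc} for nonlinear systems, where the optimal input must be distinguished from all features of the model and not only from linear functions of the state.

\appendix

\section{Properties of the Closed-Loop Markov Chains}\label{app:mc}

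A kernel $\PP$ is \emph{regular} if it describes a chain $x^+=\Lambda x+b(x,\xi)+w$, where $\Lambda$ lies in a fixed compact set of Schur stable matrices, $|b|\le C$, $w\sim\mathcal N(0,I)$, and $\xi$ is an independent randomization.

We use Harris' theorem in the form of \citet{Hairer11}. Suppose that $W\ge0$ satisfies $\PP W\le\kappa_0W+C_0$ with $\kappa_0<1$. Suppose also that on $\{W\le R_0\}$, for some $R_0>2C_0/(1-\kappa_0)$, all the laws $\PP(x,\cdot)$ dominate a common measure of mass $c_0>0$. Then $\PP$ has a unique stationary law $\mu$, and $|\PP^kf-\mu f|\le C\kappa^k(1+W)$ whenever $|f|\le1+W$. The constants depend only on $\kappa_0,C_0,R_0,c_0$.

\begin{proposition}\label{prop:mc}
Let $q\ge1$ and $[f]_q<\infty$.
\begin{itemize}
\item[\textup{(i)}] $|\nabla^j\bar f(y)|\le C\jb y^q[f]_q$ for $j=0,1,2$.
\item[\textup{(ii)}] A regular kernel has a unique stationary law $\mu$, which has a positive density. It satisfies $|\mu f|\le C[f]_q$ and
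\[
|\PP^kf(x)-\mu f|\le C\kappa^k\jb x^q[f]_q\qquad(k\ge1).
\]
The operator $\ZZ f=\sum_{k\ge0}(\PP^kf-\mu f)$ satisfies $[\ZZ f]_q\le C[f]_q$ and $(I-\PP)\ZZ f=\ZZ(I-\PP)f=f-\mu f$.
\item[\textup{(iii)}] Let $\PP$ and $\PP'$ be regular kernels of the form $x^+=y(x)+w$ and $x^+=y'(x)+w$, with $[y'-y]_1\le\eps$. Then $\mu'f-\mu f=\mu'(\PP'-\PP)\ZZ f$, and for some number $a$,
\[
|\mu'f-\mu f|+[\ZZ'f-\ZZ f-a]_{q+1}\le C\eps[f]_q .
\]
\end{itemize}
\end{proposition}

\begin{proof}
For (i), differentiate the Gaussian density and sum over a locally finite cover by unit balls.

For (ii), the norm $|x|_*=\sum_{j\ge0}|\Lambda^jx|$ is uniformly equivalent to $|x|$, and $|\Lambda x|_*\le(1-c)|x|_*$. Hence $W=|x|_*^q$ satisfies the drift condition with uniform constants. On each sublevel set of $W$, the transition densities are uniformly bounded below on the unit ball. By (i), $|\PP f(x)|\le C\jb x^q[f]_q$. Apply Harris' theorem to $\PP f$ and sum the geometric series. The density of $\mu$ is positive because $\mu$ is a mixture of Gaussian laws.

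For (iii), part (i) gives
\[
|(\PP'-\PP)f(x)|\le C\jb x^q[f]_q\,|y'(x)-y(x)| ,
\]
so $[(\PP'-\PP)f]_{q+1}\le C\eps[f]_q$. By (ii),
\[
(I-\PP')\ZZ f=f-\mu f-(\PP'-\PP)\ZZ f .
\]
Applying $\mu'$ gives the stated identity. Applying $\ZZ'$ shows that $\ZZ'f-\ZZ f$ equals $\ZZ'(\PP'-\PP)\ZZ f$ up to a constant. The bounds follow from (ii).
\end{proof}

\section{Properties of the Estimates and the Stages}\label{app:ls}

We use $\delta_N$, $p_N$ and $J_N$ as in the proof of Theorem~\ref{thm:up}, and put $\delta_{N_0}=0$.

\begin{proposition}\label{prop:ls}
There is $\gamma>0$ such that the following holds when $N_0\ge M^2$ is large enough. Fix $\theta\in\Theta$ and condition on the switching times. For each stage index $N\ge2N_0$, there is an event $\mathcal E_N$ on which $|\delta_N|\le N^{-1/3}$, such that:
\begin{itemize}
\item[\textup{(i)}] the complement of $\mathcal E_N$ and the rejection of the estimate have probability $O(N^{-2})$;
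\item[\textup{(ii)}] $|\E[1_{\mathcal E_N}\delta_N]|+\E|\delta_N|^2\le C/N$;
\item[\textup{(iii)}] for $k$ in stage $N$,
\[
\bigl|\E\chi(x_k)-\E[1_{\mathcal E_N}p_N]\bigr|+\bigl|\E\ell(z_k)-\E[1_{\mathcal E_N}J_N]\bigr|\le C\kappa^{k-\tau_N}+C/N .
\]
\end{itemize}
The constants do not depend on $M$, $N_0$ or the switching times.
\end{proposition}

\begin{proof}
Call an event \emph{negligible} if its probability is $O(N^{-q})$ for every $q$. For example, it is negligible that $|w_k|>\log N$ for some $k<6N$.

\emph{Step 1: bounds that hold under every history.} The last line of the loop in Algorithm~\ref{alg} ensures $|u_k-K_0x_k|\le CN$ for $k\le6N$. Since $A+BK_0$ is stable,
\begin{equation}\label{eq:crude}
|z_k|\le C\bigl(N+\max_{j<6N}|w_j|\bigr)\qquad(k\le6N).
\end{equation}
So negligible events contribute $O(N^{-2})$ to any fixed moment of $z_k$.

On acceptance, $\delta_N=S_N\hat\Sigma_N^{-1}$, where $S_N=\frac2N\sum_{k\in I_N}w_kz_k^\T$. Each entry of the last sum is a martingale with conditionally Gaussian increments. On acceptance its total conditional variance is at most $N/(2\gamma)$. The exponential supermartingale inequality gives
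\begin{equation}\label{eq:tail}
\Pr\{|\delta_N|>t\}\le Ce^{-cNt^2}.
\end{equation}
In particular, $\E|\delta_N|^2\le C/N$.

Call stage $N$ \emph{proper} if $|\delta_N|\le N^{-1/3}$. By \eqref{eq:tail}, an improper stage is negligible. In a proper stage, $\pi^{(N)}$ is either the baseline or a policy covered by Lemma~\ref{lem:exp}. In both cases its closed loop is regular and its stationary second moment matrix $\Sigma$ satisfies $cI\preceq\Sigma\preceq CI$. For the baseline, the lower bound comes from the independent noises $w_{k-1}$ and $\xi_k$. These bounds do not depend on $\gamma$, so we can fix $\gamma$ such that
\begin{equation}\label{eq:gamma}
2\gamma I\preceq\Sigma\preceq(2\gamma)^{-1}I .
\end{equation}

\emph{Step 2: comparison with a Markov chain.} Let $\mathcal E_N$ be the event that stage $N$ is proper and $|x_{\tau_N}|\le\log^2N$. It is determined by the history at time $\tau_N$. For $N=N_0$ it is certain.

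Let $N\ge2N_0$. Stage $N/2$ lasts more than $N/2$ steps. If it is proper, it consists of at most two consecutive regular closed loops. If also $|w_k|\le\log N$ for all $k<6N$, then \eqref{eq:crude} and stability give
\[
|x_{\tau_N}|\le C(\kappa^{N/2}N+\log N)\le\log^2N .
\]
Hence the complement of $\mathcal E_N$ is negligible.

On $\mathcal E_N$, define the \emph{ideal chain} of stage $N$. It starts from $x_{\tau_N}$, uses the same noises, and follows $\pi^{(N)}$ regardless of the size of the state. Outside a negligible event its norm stays below $C\log^2N\le N$ throughout the stage, so it coincides with the actual trajectory.

Using the ideal chain of stage $N/2$, we get $\E\jb{x_{\tau_N}}^2\le C+C\kappa^{N/2}\log^4N\le C$. Now apply Proposition~\ref{prop:mc}(ii) to the ideal chain of stage $N$, conditionally on the history at $\tau_N$. Both $\chi$ and the conditional mean of $\ell$ given the state are at most $C\jb x^2$. This proves (iii).

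\emph{Step 3: acceptance and bias.} The window $I_N$ lies in stage $N/2$. Condition on the history at $\tau_{N/2}$, on the event $\mathcal E_{N/2}$, and compute $S_N$ and $\hat\Sigma_N$ along the ideal chain of that stage. Let $\Sigma$ be its stationary second moment matrix, which is fixed by the conditioning. Then $S_N$ has conditional mean zero.

Put $\phi(x)=\E[z_kz_k^\T\mid x_k=x]$. By Proposition~\ref{prop:mc}(ii), $\phi-\Sigma=(I-\PP)\ZZ\phi$ and $|\ZZ\phi(x)|\le C\jb x^2$. Hence $\sum_{k\in I_N}(z_kz_k^\T-\Sigma)$ is the sum of two boundary terms and two martingales, with increments
\[
z_kz_k^\T-\phi(x_k)\qquad\text{and}\qquad\ZZ\phi(x_{k+1})-\PP\ZZ\phi(x_k).
\]
The $L^q$ norm of $x_k$ is at most $C(1+\kappa^{k-\tau_{N/2}}\log^2N)$. Burkholder's inequality therefore shows that $\hat\Sigma_N-\Sigma$ and $S_N$ are $O(N^{-1/2})$ in every $L^q$. By \eqref{eq:gamma}, rejection is negligible. On acceptance,
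\[
\delta_N=S_N\Sigma^{-1}+S_N\hat\Sigma_N^{-1}(\Sigma-\hat\Sigma_N)\Sigma^{-1}.
\]
The first term has conditional mean zero. The second is $O(1/N)$ in $L^1$ on the acceptance event.

Finally, by \eqref{eq:tail} and the moment bounds on $S_N$, negligible events change these expectations by $O(N^{-2})$. We may therefore return from the ideal chain to the actual trajectory and restrict to $\mathcal E_N$. This proves (i) and (ii).
\end{proof}

\end{document}
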